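\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tK}{\widetilde{K}}

\title{Global Stability and Reconstruction of Polynomial Images\\ in Nonlinear Spectral CT near the Nyquist View Rate}
\author{Claude}
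\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the log-sum-exp model of parallel-beam spectral computed tomography with $D$ materials, $D$ spectra on $M$ energy bins, and $L$ subrays per measurement. Different spectra may be measured in different views. The basis images are polynomials of degree less than $n$ on the disc, with line integrals in a fixed convex body containing zero. We assume that material decomposition on a single ray is injective and nonsingular on this body, and that the subray blur is symmetric and invertible on the band. For large $n$, we prove that $(1+\epsilon)n$ equispaced views per spectrum, with arbitrary offsets, determine the sinograms with a global Lipschitz constant independent of $n$, provided the detector is sampled at $(2ML)^3$ times the Nyquist rate. The nonlinearity need not be small. For slowly varying sinograms, any detector rate above Nyquist suffices. For ray-independent spectra, $n$ views per spectrum are necessary, and in general the detector rate must grow with $M$. Under the same sufficient conditions and for small noise, a local search in a precomputed table, followed by a modified extended primal-dual iteration, converges linearly from every initial image up to the noise level. On equispaced scans the unconstrained method costs $O(n^2\log n)$ operations per digit. The constants and the table come from compactness and are not explicit.
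\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the nonlinear equation
\begin{equation}\label{eq:data}
g=K(f)+e,
\end{equation}
where $f=(f_1,\dots,f_D)$ consists of the densities of $D$ basis materials, $g\in\R^J$ is the measured data, and $e$ is noise. The components of the forward operator are
\begin{equation}\label{eq:model}
K_j(f)=\ln\Biggl(\frac1L\sum_{l=1}^L\sum_{m=1}^M s_{jm}\exp\bigl(-b_m\cdot Xf(z_j+\delta_l/n)\bigr)\Biggr).
\end{equation}
Here $X$ is the X-ray transform, $z_j$ is the $j$th ray, $(s_{jm})_m$ is its normalized spectrum, and $b_m\in\R^D$ lists the attenuation coefficients in energy bin $m$. The offsets $\delta_l/n$ describe a blur at the resolution scale $1/n$. For $L=1$ and $\delta_1=0$, \eqref{eq:model} is the model of spectral computed tomography (CT) \cite{AM}. For $D=M=1$, it models the nonlinear partial volume effect \cite{ChenPV,Lionheart}.

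Gao, Pan and Chen \cite{GPC} used the convexity of each $K_j$ to derive six extended primal-dual schemes for such problems. Their convergence analysis is local. Their experiments, however, start from the zero image and reach the true one, although the two spectra never share a view. Mismatched views of this kind occur in kVp switching. It is therefore natural to ask how many mismatched views determine the images stably, and whether the images can then be computed without a good initial guess.

When all spectra share their rays and there is no blur, the problem splits into a small nonlinear system on each ray and a linear CT problem. The small system is analyzed in \cite{BT,GPC2}. For mismatched views, uniqueness and convergence have been proved when the Jacobian of $K$ varies little in a relative sense \cite{NKM,AFIRE,ZC}. The explicit conditions in \cite{NKM,ZC} involve a Frobenius condition number, which grows at least like the square root of the number of unknowns. The nonlinearity that they permit thus shrinks as the image is refined. The analysis in \cite{BS} assumes restricted strong convexity, and the variational inequality method of \cite{Lou} treats one material. For arbitrary measurement vectors, Chen and Pananjady \cite{ChenPan} showed that multimaterial reconstruction is NP-hard. They left open both injectivity and complexity for tomographic measurements.

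We answer the two questions above for parallel-beam scans with $D$ spectra and polynomial images of degree less than $n$. This is the classical image model in which linear CT needs exactly $n$ views \cite{Marr}. Suppose that the line integrals lie in a fixed convex body, that the single-ray system is injective and nonsingular there, and that the blur is symmetric and invertible on the band. For large $n$ we obtain the following results.
\begin{itemize}
\item For any $\alpha>1$, about $\alpha n$ well-distributed views per spectrum give
\[
\|X(f-f')\|_p\le C\,\|K(f)-K(f')\|_p,\qquad 1\le p\le\infty,
\]
with $C$ independent of $n$ (Theorem \ref{thm:stab}). This holds for all such images if the detector is oversampled by $(2ML)^3$. It holds for images with slowly varying sinograms at any detector rate above Nyquist.
\item For ray-independent spectra, the estimate with $p=2$ requires $n$ views per spectrum and both invertibility assumptions (Theorem \ref{thm:nec}). No oversampling factors independent of the spectra suffice for all images (Proposition \ref{prop:example}).
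\item After a local search, all six schemes of \cite{GPC} can be modified to converge linearly from any initial image, at a rate independent of $n$, when the noise is small (Theorem \ref{thm:conv}).
\end{itemize}

Near the Nyquist rate, a sinogram can change by a fixed fraction of its range between neighboring views. The problem is then not a small perturbation of a linear one, or of one with matched views. We instead magnify a supposed failure of stability and obtain band-limited functions on the plane. On each view of this limit, the finite exponential sum in \eqref{eq:model} forces equality of the data \emph{linearized at the mean of that view}. The consistency conditions of the X-ray transform make the mean the same in every view. A linear sampling theorem then applies.

Passing to such limits is Beurling's method \cite{Beurling}; see \cite{OS} for trigonometric polynomials. The independence of exponentials that we use is a case of Borel's theorem \cite{Borel}, and we count zeros by the Wronskian method of \cite{VP,KPT}.

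Section \ref{sec:prelim} fixes the setting. Section \ref{sec:algo} presents the algorithm, and Section \ref{sec:analysis} states the stability and convergence results. Applications and conclusions follow in Sections \ref{sec:appl} and \ref{sec:concl}. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Images.}
For $z=(\theta,\varphi)\in\R\times[0,\pi]$, let $Xf(z)$ be the integral of $f$ over the chord of the unit disc with normal $(\cos\theta,\sin\theta)$ and signed distance $\cos\varphi$ from the origin. The points $z$ and $\iota z:=(\theta+\pi,\pi-\varphi)$ represent the same ray. Let $\cP_n$ be the space of $\R^D$-valued polynomials of degree less than $n$.

\begin{proposition}[\cite{Marr}]\label{prop:marr}
The Zernike polynomial of degree $k_2-1$ with boundary values $e^{ik_1\theta}$ has X-ray transform $2k_2^{-1}e^{ik_1\theta}\sin k_2\varphi$. Hence $X$ maps the scalar polynomials of degree less than $n$ bijectively onto the span of
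\begin{equation}\label{eq:basis}
e^{ik_1\theta}\sin k_2\varphi,\qquad |k_1|<k_2\le n,\quad k_1+k_2\text{ odd}.
\end{equation}
\end{proposition}

We extend sinograms to $\R^2$ by \eqref{eq:basis}. The norm $\|\cdot\|_p$ refers to normalized Lebesgue measure on $[0,\pi]^2$ for sinograms, and to normalized counting measure for data. We give $\cP_n$ the Hilbert norm $\|f\|:=\|Xf\|_2$. The Zernike polynomials are orthogonal with squared $L^2$ norms $\pi/k_2$, so $\|f\|_{L^2}\le\sqrt{\pi n/2}\,\|f\|$. This is the usual loss of half a derivative in linear CT.

Fix a compact convex set $U\subset\R^D$ with nonempty interior and $0\in U$. For $0<\lambda\le\infty$ define
\[
\cF_n(\lambda):=\{f\in\cP_n:\ Xf(z)\in U\text{ and }|\nabla Xf(z)|\le\lambda n\text{ for every ray }z\},
\]
and write $\cF_n:=\cF_n(\infty)$. Set $T:=\max_{c\in U}|c|$ and $\beta:=\max_m|b_m|$.

\paragraph{Scans.}
For $q=1,\dots,D$, the $q$th spectrum is a probability vector $(s_{qm}(z))_{m=1}^M$ that depends continuously on the ray. A measurement $j$ taken with spectrum $q$ has $s_{jm}=s_{qm}(z_j)$. Throughout, the list $\delta_1,\dots,\delta_L\in\R^2$ is invariant under reflection of the second coordinate. Thus $K_j$ does not depend on the representative of its ray. Put $r:=\max_l|\delta_l|_\infty$ and $I_n:=[r/n,\pi-r/n]$.

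\begin{definition}\label{def:scan}
A \emph{scan} assigns to each spectrum finitely many views $\theta\in[0,\pi)$, and to each view finitely many detector positions $\varphi\in I_n$. Given a fixed $d_0>0$, it is an \emph{$(n,\alpha,\gamma)$-scan} if the following hold for each spectrum.
\begin{enumerate}
\item Modulo $\pi$, the views are at least $d_0/n$ apart and meet every closed interval of length $\pi/(\alpha n)$.
\item In each view, the detector positions are at least $d_0/n$ apart and meet every closed subinterval of $I_n$ of length $\pi/(\gamma n)$.
\end{enumerate}
It is \emph{equispaced} if the rays of each spectrum are the points in $[0,\pi)\times I_n$ of a translate of $(\pi/N)\Z\times(\pi/N')\Z$, for some integers $N,N'$.
\end{definition}

The Nyquist rates are $\alpha=1$ and $\gamma=1$. No relation between the rays of different spectra is imposed. For large $n$, the number $J$ of measurements is comparable to $n^2$. We consider two regimes:
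\begin{itemize}
\item[(A)] $\gamma\ge(2ML)^3$, with images in $\cF_n$;
\item[(B)] $\gamma>1$, with images in $\cF_n(\lambda)$ for a sufficiently small $\lambda>0$.
\end{itemize}
Unless stated otherwise, constants depend only on the spectra, the $b_m$, the $\delta_l$, $U$, $\alpha$, $\gamma$ and $d_0$.

\paragraph{Band-limited functions.}
Let $\cE_\sigma$ be the space of entire functions $P$, real on $\R$, such that $|P(\zeta)|\le C(1+|\zeta|)^Ne^{\sigma|\operatorname{Im}\zeta|}$ for some $C,N$. It is closed under differentiation, and $\cE_\sigma\cE_{\sigma'}\subset\cE_{\sigma+\sigma'}$. We need the following case of the Cartwright--Levinson theorem.

\begin{proposition}[{\cite[Lecture 17]{Levin}}]\label{prop:zeros}
A nonzero $P\in\cE_\sigma$ has at most $\sigma R/\pi+o(R)$ zeros in $[0,R]$ as $R\to\infty$.
\end{proposition}

By \eqref{eq:basis}, a magnified sinogram $v\mapsto Xf(z+v/n)$ has Fourier support in the bow tie (compare \cite{RL})
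\[
\Sigma:=\{\xi\in\R^2:\ |\xi_1|\le|\xi_2|\le1\}.
\]
Let $h$ be real, continuous and polynomially bounded, with Fourier support in $\Sigma$. By the Paley--Wiener--Schwartz theorem, its restrictions to lines parallel to the axes belong to $\cE_1$. Also $h=h*\phi$, where $\phi$ is a fixed Schwartz function with $\widehat\phi=1$ near $\Sigma$.

\paragraph{Local windows.}
Let $\cV$ consist of the continuous functions $x:\R^2\to\R^D$ with $|x|\le T$ and Fourier support in $\Sigma$. They are uniformly Lipschitz, since $x=x*\phi$. Define
\[
Q_R:=[-R,R]\times[0,R],\qquad \cV_R:=\{x\in\cV:\ x(Q_R)\subset U\}.
\]
Every ray has a representative $z\in\Gamma:=[0,2\pi]\times[0,\pi/2]$. For $n\ge R$, let $\cJ(z,R)$ be the set of measurements having a representative $z+v_j/n$ with $v_j\in[-R+r,R-r]\times[r,R-r]$. For these $j$ put
\[
\cK_j(x):=\ln\Biggl(\frac1L\sum_{l,m}s_{jm}\exp\bigl(-b_m\cdot x(v_j+\delta_l)\bigr)\Biggr).
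\]
If $f\in\cF_n$, then $x=Xf(z+\cdot/n)$ belongs to $\cV_R$ and $\cK_j(x)=K_j(f)$. The class $\cV_R$ does not depend on $n$.

\section{The proposed algorithm framework}\label{sec:algo}

\subsection{Confining the conjugate variable}

Write $y_{jl}(f):=Xf(z_j+\delta_l/n)$, and omit the bins with $s_{jm}=0$. The Legendre--Fenchel representation of log-sum-exp is
\[
K_j(f)=\max_w\Phi_j(y_j(f),w),\qquad
\Phi_j(y,w):=-\sum_{l,m}w_{lm}\Bigl(b_m\cdot y_l+\ln\frac{Lw_{lm}}{s_{jm}}\Bigr),
\]
where $w$ runs over probability vectors. The maximizer $w_j(y)$ is proportional to $(s_{jm}e^{-b_m\cdot y_l})_{l,m}$. It is the distribution of the transmitted signal over subrays and energies.

Given a rough estimate $\widehat y_j$ of the line integrals and a number $\kappa>0$, we confine $w$ to the set $\Pi_j$ of probability vectors with $e^{-\kappa}w_j(\widehat y_j)\le w\le e^{\kappa}w_j(\widehat y_j)$ componentwise. Set
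\begin{equation}\label{eq:confined}
\tK_j(f):=\max_{w\in\Pi_j}\Phi_j(y_j(f),w).
\end{equation}
The maximizer $\widetilde w$ is unique by strict concavity. It is obtained by clipping the numbers $t\,s_{jm}e^{-b_m\cdot y_{jl}(f)}$ to their bounds, where $t>0$ solves the piecewise linear equation $\sum\widetilde w_{lm}=1$. By Danskin's theorem, $\tK_j$ is convex and continuously differentiable, with
\begin{equation}\label{eq:grad}
\nabla\tK_j(f)h=-\sum_{l,m}\widetilde w_{lm}\,b_m\cdot y_{jl}(h).
\end{equation}

\begin{algo}\label{alg}
Given $R$, a finite table $\cN\subset\cV_R$, numbers $\kappa,\tau>0$, and a closed convex set $\Omega\subset\cP_n$, proceed as follows.
\begin{enumerate}
\item \emph{Local search.} For each subray $z_j+\delta_l/n$, take a representative $z\in\Gamma$. Choose $x\in\cN$ minimizing $\max_{i\in\cJ(z,R)}|\cK_i(x)-g_i|$, and set $\widehat y_{jl}:=x(0)$. Then form $\tK$ by \eqref{eq:confined}.
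\item \emph{Iteration.} Start from any $f^0=f^0_{\rm ex}\in\cP_n$ and $u^0=0$, and repeat
\begin{equation}\label{eq:iteration}
\begin{aligned}
f^{k+1}&=\operatorname{Proj}_\Omega\bigl(f^k-\tau\,[\nabla\tK(\widetilde f^k)]^*u^k\bigr),\\
f_{\rm ex}^{k+1}&=2f^{k+1}-f^k,\\
u^{k+1}&=\tfrac12\bigl(u^k+\tK(\bar f^{k+1})+\nabla\tK(\bar f^{k+1})(f_{\rm ex}^{k+1}-\bar f^{k+1})-g\bigr).
\end{aligned}
\end{equation}
Here $\widetilde f^k\in\{f^k,f_{\rm ex}^k\}$ and $\bar f^{k+1}\in\{f^k,f^{k+1},f_{\rm ex}^{k+1}\}$.
\end{enumerate}
\end{algo}

Adjoints and projections refer to the norms of Section \ref{sec:prelim}. The set $\Omega$ can impose nonnegativity or a bound on the total variation.

\subsection{Relationship to existing algorithms}

With $K$ in place of $\tK$, the choices in \eqref{eq:iteration} are the six schemes of \cite{GPC} for constrained least squares, with dual step and extrapolation parameter equal to one. Those schemes extend the method of Chambolle and Pock \cite{CP}. Our only change to the iteration is the restriction $w\in\Pi_j$.

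The methods in \cite{NCPD,AFIRE,ZC} use a fixed exact or approximate Jacobian, typically the one at zero. Here the Jacobian is kept near a value found from the data. In regime (B), the table will contain only constant functions. The local search is then a version of the familiar decomposition from neighboring views \cite{ZS}.

\section{Stability and convergence analysis}\label{sec:analysis}

\subsection{Basic assumptions and lemmas}

Define the single-ray map $F=(F_1,\dots,F_D)$ by $F_q(z,c):=\ln\sum_ms_{qm}(z)e^{-b_m\cdot c}$.

\begin{assumption}[Single-ray decomposition]\label{as:ray}
For every ray $z$, the map $F(z,\cdot)$ is injective on $U$ and has a nonsingular Jacobian at every point of $U$.
\end{assumption}

\begin{assumption}[Invertible blur]\label{as:blur}
The function $B(\xi):=L^{-1}\sum_le^{i\xi\cdot\delta_l}$ has no zero in $\Sigma$.
\end{assumption}

\begin{remark}
Neither assumption involves $n$ or the positions of the views. Assumption \ref{as:blur} holds if $|\delta_l|_1<\pi/2$ for all $l$, because then $\operatorname{Re}B>0$ on $\Sigma$.
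\end{remark}

We first bound the density of zeros of an exponential sum with band-limited exponents.

\begin{lemma}\label{lem:exp}
Let $\psi_1,\dots,\psi_N\in\cE_1$ be bounded on $\R$, with no two differing by a constant. Let $P_1,\dots,P_N\in\cE_1$ be not all zero. Then $G=\sum_iP_ie^{\psi_i}$ has at most $(1^2+\dots+N^2)R/\pi+o(R)$ distinct zeros in $[0,R]$.
\end{lemma}

The proof is in Appendix \ref{app:exp}. The next lemma is the central step. Its function $G_q$ is a multiple of the difference of two intensities when $a>0$, and of the linearized difference when $a=0$.

\begin{lemma}\label{lem:rigid}
Let Assumptions \ref{as:ray} and \ref{as:blur} hold, let $\alpha>1$, and fix a ray $z$. Let $x,x'\in\cV$ take values in $U$ on $\R\times[0,\infty)$. Suppose that $x-x'=ah$, where $a\ge0$ and $h:\R^2\to\R^D$ is continuous and polynomially bounded, with Fourier support in $\Sigma$. Put
\begin{equation}\label{eq:G}
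G_q(v):=\sum_{l,m}s_{qm}(z)\,b_m\cdot h(v+\delta_l)\int_0^1e^{-b_m\cdot(x'+\sigma ah)(v+\delta_l)}\,d\sigma .
\end{equation}
For each $q$, let $Z_q\subset\R$ meet every closed interval of length $\pi/\alpha$. Suppose that for each $t\in Z_q$, the function $G_q(t,\cdot)$ has a zero in every closed subinterval of $[r,\infty)$ of length $\pi/\gamma$. If $\gamma\ge(2ML)^3$, or if $\gamma>1$ and $x,x'$ are constant, then $h=0$.
\end{lemma}

This is proved in Appendix \ref{app:rigid}. Compactness turns it into a local estimate. Let $\rho(v):=(1+|v|)^{-3}$, so that $\int_{\R^2}\rho=\pi$.

\begin{lemma}\label{lem:local}
Let Assumptions \ref{as:ray} and \ref{as:blur} hold, let $\alpha>1$, and consider regime (A) or (B). For every $\eta>0$ there is $R$ such that
\begin{equation}\label{eq:local}
|x(0)-x'(0)|\le R\max_{j\in\cJ(z,R)}|\cK_j(x)-\cK_j(x')|+\eta\int_{\R^2}\rho\,|x-x'|
\end{equation}
for all $n\ge R$, all $(n,\alpha,\gamma)$-scans, all $z\in\Gamma$ and all $x,x'\in\cV_R$. In regime (B) we also require $|\nabla x|,|\nabla x'|\le1/R$.
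\end{lemma}

The proof is in Appendix \ref{app:local}.

\subsection{Stability results}

\begin{theorem}\label{thm:stab}
Let Assumptions \ref{as:ray} and \ref{as:blur} hold, let $\alpha>1$, and consider regime (A) or (B). There are $C$, $n_0$ and $\lambda>0$, with $\lambda=\infty$ in regime (A), such that every $(n,\alpha,\gamma)$-scan with $n\ge n_0$ satisfies
\begin{equation}\label{eq:stab}
\|X(f-f')\|_p\le C\,\|K(f)-K(f')\|_p\qquad\text{for all }f,f'\in\cF_n(\lambda)
\end{equation}
and all $1\le p\le\infty$. In particular, $K$ is injective on $\cF_n(\lambda)$. Moreover,
\begin{equation}\label{eq:lin}
\|h\|\le C\,\|\nabla K(f)h\|_2\qquad\text{for all }f\in\cF_n(\lambda),\ h\in\cP_n.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:stab}. The view rate and the two assumptions are sharp in the following sense.

\begin{theorem}\label{thm:nec}
Let the spectra be independent of the ray, and fix $C$ and $\lambda>0$. Suppose that for infinitely many $n$ some scan satisfies \eqref{eq:stab} with $p=2$. Then Assumptions \ref{as:ray} and \ref{as:blur} hold, and each of these scans has at least $n$ views for every spectrum.
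\end{theorem}

For fixed $\alpha$, the detector factor in regime (A) must also grow at least linearly with $M$.

\begin{proposition}\label{prop:example}
Let $\alpha,\gamma\ge2$ be integers and $d_0\le\min\{\pi/(2\alpha),\pi/\gamma\}$. Take $D=2$, $L=1$, $\delta_1=0$, $U=[-1,1]^2$ and $M=8\alpha\gamma+1$. There are positive attenuation coefficients and ray-independent spectra satisfying Assumption \ref{as:ray} with the following property. For every $n\ge2$, there is an equispaced $(n,\alpha,\gamma)$-scan for which $K$ is not injective on $\cF_n$.
\end{proposition}

These two results are proved in Appendices \ref{app:nec} and \ref{app:example}.

\subsection{Convergence results}

In operation counts, the table $\cN$ is regarded as given. An arithmetic operation, a comparison, and an evaluation of an elementary function or a table function each have unit cost.

\begin{theorem}\label{thm:conv}
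Under the hypotheses of Theorem \ref{thm:stab}, there are parameters $R,\cN,\kappa,\tau$ and constants $n_1$, $C'$, $\epsilon_0>0$, $\varrho\in(0,1)$ and $\lambda>0$, all independent of $n$ and with $\lambda=\infty$ in regime (A), such that the following holds. Take an $(n,\alpha,\gamma)$-scan with $n\ge n_1$. Let $g=K(f^*)+e$, where $f^*\in\cF_n(\lambda)\cap\Omega$ and $\|e\|_\infty\le\epsilon_0$. Then each of the six schemes in Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:conv}
\|f^k-f^*\|\le5\varrho^k\|f^0-f^*\|+C'\|e\|_2
\end{equation}
for every $f^0\in\cP_n$ and $k\ge0$. The local search costs $O(n^2)$ operations. If the scan is equispaced and $\Omega=\cP_n$, each iteration costs $O(n^2\log n)$ operations. In regime (B), $\cN$ can be taken to consist of constant functions.
\end{theorem}

The proof is in Appendix \ref{app:conv}.

\begin{remark}
The proofs give no numerical values for the constants or the size of $\cN$. The operation count describes how the cost grows with resolution for a fixed scanner. It does not assert that the table in regime (A) is small.
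\end{remark}

\section{Application to nonlinear imaging}\label{sec:appl}

\paragraph{Dual-energy CT.}
Let $D=2$, let the attenuation coefficients be positive, and let the spectra be ray-independent. Suppose that the numbers
\[
(s_{1m}s_{2m'}-s_{1m'}s_{2m})\det(b_m,b_{m'}),\qquad m<m',
\]
are all nonnegative or all nonpositive, and are not all zero. Then Assumption \ref{as:ray} holds for every $U$ \cite[Theorems 4.1 and 4.6]{GPC2}. Without blur, Theorems \ref{thm:stab} and \ref{thm:conv} therefore apply, in regime (A) or (B), to two sets of $\lceil\alpha n\rceil$ equispaced views with any angular gap between them. This is the view pattern tested in \cite{GPC}. The sufficient sampling rates do not depend on the size of $U$ or on how close the two spectra are, although the constants do.

\paragraph{Nonlinear partial volume effect.}
For $D=M=1$ and $b_1>0$, Assumption \ref{as:ray} always holds. With $\alpha>1$ and $\gamma\ge(2L)^3$, Theorems \ref{thm:stab} and \ref{thm:nec} show that the model is stable on $\cF_n$, uniformly for large $n$, if and only if $B$ has no zero in $\Sigma$. Thus invertibility of the linear blur decides the nonlinear problem for every fixed contrast range.

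\paragraph{Objects that are not polynomials.}
The approximation error can be treated as noise. The next result covers, for example, discontinuous phantoms made of finitely many ellipses.

\begin{corollary}\label{cor:general}
Let Assumptions \ref{as:ray} and \ref{as:blur} hold, and let $\alpha,\gamma>1$. Let $f^*$ be a bounded measurable image whose sinogram is continuous and takes values in the interior of $U$. Then $E_n:=\min_{f\in\cP_n}\|X(f-f^*)\|_\infty$ tends to zero. For all $n$ beyond a threshold depending on $f^*$, all $(n,\alpha,\gamma)$-scans and all $\|e\|_\infty\le\epsilon_0/2$, Algorithm \ref{alg} in regime (B), with $\Omega=\cP_n$ and $g=K(f^*)+e$, satisfies
\[
\limsup_{k\to\infty}\|X(f^k-f^*)\|_2\le(1+C'\beta)E_n+C'\|e\|_2 .
\]
\end{corollary}

The proof is in Appendix \ref{app:general}.

\section{Conclusion}\label{sec:concl}

For polynomial images with bounded line integrals, mismatched views and the nonlinearity in \eqref{eq:model} do not raise the critical view rate above that of linear CT. This requires an invertible single-ray system, an invertible blur, and either a fine detector or slowly varying sinograms. Under these conditions and for small noise, a local search supplies enough information for the extended primal-dual schemes to converge globally.

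Several questions remain. Without blur, the best detector factor valid for all spectra lies between orders $M$ and $M^3$. Explicit constants would be needed to assess the method in practice. Exact recovery in a pixel basis and divergent-beam geometries are not covered by our theorems.

\appendix
\section{Theoretical proofs}

\subsection{Proof of Lemma \ref{lem:exp}}\label{app:exp}

We may assume that every $P_i$ is nonzero. We first show that the functions $g_i:=P_ie^{\psi_i}$ are linearly independent. Otherwise, take a shortest relation $\sum_iA_ie^{\psi_i}=0$ with nonzero coefficients in $\bigcup_\sigma\cE_\sigma$. It has at least two terms, which we label $1$ and $2$. Taking the Wronskian with $A_1e^{\psi_1}$ and dividing by $e^{\psi_1}$ gives a shorter relation of the same kind. All its coefficients vanish, so $A_2e^{\psi_2}$ is a nonzero constant multiple of $A_1e^{\psi_1}$. Thus $A_1$ and $A_2$ have the same zeros with multiplicity, and both have order at most one. By Hadamard's factorization theorem, $\psi_2-\psi_1$ is affine. Being bounded on $\R$, it is constant, a contradiction.

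Let $W$ denote the Wronskian, and put
\[
W_0:=1,\qquad W_i:=W(g_1,\dots,g_i),\qquad G_i:=W(g_1,\dots,g_i,G).
\]
Then $G_0=G$ and $G_{N-1}=W_N$. By independence and analyticity, none of $W_1,\dots,W_N,G_0,\dots,G_{N-1}$ vanishes identically. Jacobi's identity gives $W(W_i,G_{i-1})=W_{i-1}G_i$ for $1\le i<N$.

Write $\#A$ for the number of distinct zeros of $A$ in $[0,R]$. For real analytic $A,H$ with $W(A,H)\not\equiv0$, we have
\[
\#H\le\#W(A,H)+\#A+1 .
\]
To see this, apply Rolle's theorem to $H/A$ on each of the at most $\#A+1$ intervals where $A\ne0$, and note that common zeros of $A$ and $H$ are zeros of $W(A,H)$. Consequently $\#G_{i-1}\le\#G_i+\#W_{i-1}+\#W_i+1$. Summation yields
\[
\#G\le N+\sum_{i=1}^N(\#W_{i-1}+\#W_i).
\]
Since $g_i^{(k)}e^{-\psi_i}\in\cE_{k+1}$, the function $W_ie^{-\psi_1-\dots-\psi_i}$ belongs to $\cE_{i(i+1)/2}$. Proposition \ref{prop:zeros} now gives $\#W_{i-1}+\#W_i\le i^2R/\pi+o(R)$. \qed

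\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

\emph{Step 1: all views have the same mean.}
Choose a Schwartz function $\chi\ge0$ with $\int\chi=1$ and Fourier support in $[-1,1]$. Set
\[
x_N(t,\zeta):=\int x(t,\zeta-N\sigma)\chi(\sigma)\,d\sigma,
\]
and define $x'_N$ likewise. The Fourier support of $x_N$ lies in $\Sigma\cap\{|\xi_2|\le1/N\}$. By the shape of $\Sigma$, this set is contained in $[-1/N,1/N]^2$. Bernstein's inequality gives $|\nabla x_N|=O(1/N)$ uniformly, and the same holds for $x'_N$.

Along a sequence $N\to\infty$ we have $x_N(0,N^2)\to c$ and $x'_N(0,N^2)\to c'$. Both limits lie in $U$, since $U$ is closed and convex and the averaged values lie in $U$ for $\sigma\le N$. Call $\lim\int\psi(N^2-N\sigma)\chi(\sigma)\,d\sigma$, taken along this sequence, the \emph{mean} of $\psi$. By the gradient bound, $\zeta\mapsto x((t,\zeta)+\delta_l)$ has mean $c$ for every $t$ and $l$. The corresponding function for $x'$ has mean $c'$.

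\emph{Step 2: linearization on each view.}
Fix $q$ and $t\in Z_q$, and define
\[
\psi_{lm}(\zeta):=-b_m\cdot\bigl(x((t,\zeta)+\delta_l)-c\bigr),\qquad \omega_m:=s_{qm}(z)e^{-b_m\cdot c}.
\]
Define $\psi'_{lm}$ and $\omega'_m$ from $x'$ and $c'$ in the same way. These exponents are bounded members of $\cE_1$ with mean zero. Hence any two that differ by a constant are equal. By \eqref{eq:G},
\begin{align}
G_q(t,\cdot)&=\sum_{l,m}\omega_m\,b_m\cdot h((t,\cdot)+\delta_l)\,e^{\psi_{lm}}&&\text{if }a=0,\label{eq:a0}\\
aG_q(t,\cdot)&=\sum_{l,m}\omega'_me^{\psi'_{lm}}-\sum_{l,m}\omega_me^{\psi_{lm}}&&\text{if }a>0.\label{eq:a1}
\end{align}
Collect equal exponents to write the right side as $\sum_\psi P_\psi e^\psi$. There are at most $2ML$ distinct exponents, and only one if $x,x'$ are constant. The sum has at least $\gamma R/\pi-O(1)$ zeros in $[0,R]$. Since $1^2+\dots+(2ML)^2<(2ML)^3$, Lemma \ref{lem:exp} shows under either hypothesis on $\gamma$ that every $P_\psi$ vanishes. We claim that
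\begin{equation}\label{eq:linview}
\sum_{l,m}\omega_m\,b_m\cdot h((t,\zeta)+\delta_l)=0\qquad\text{for all }\zeta\in\R.
\end{equation}

If $a=0$, this is the identity $\sum_\psi P_\psi=0$. If $a>0$, that identity instead gives $\sum_m\omega_m=\sum_m\omega'_m$, or $F_q(z,c)=F_q(z,c')$. This holds for every $q$ with the same $c$ and $c'$. Assumption \ref{as:ray} gives $c=c'$, and hence $\omega_m=\omega'_m$. Therefore
\[
0=\sum_\psi P_\psi\,\psi=\sum_{l,m}\omega_m(\psi'_{lm}-\psi_{lm})
=a\sum_{l,m}\omega_m\,b_m\cdot h((t,\cdot)+\delta_l),
\]
which proves \eqref{eq:linview}.

\emph{Step 3: linear sampling.}
Let $\bar h:=L^{-1}\sum_lh(\cdot+\delta_l)$. By \eqref{eq:linview}, the function $H_q:=\nabla_cF_q(z,c)\cdot\bar h$ vanishes on $Z_q\times\R$. For each $\zeta$ we have $H_q(\cdot,\zeta)\in\cE_1$. Since $\alpha>1$, Proposition \ref{prop:zeros} gives $H_q=0$. The Jacobian of $F(z,\cdot)$ at $c$ is nonsingular, so $\bar h=0$, that is, $B\widehat h=0$. The smooth function $B$ has no zero near $\Sigma$, and hence $h=0$. \qed

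\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

Suppose that \eqref{eq:local} fails for every large integer $R=\nu$, for some $n_\nu\ge\nu$, some scan, and some $z_\nu,x_\nu,x'_\nu$. Put
\[
a_\nu:=|x_\nu(0)-x'_\nu(0)|\in(0,2T],\qquad h_\nu:=(x_\nu-x'_\nu)/a_\nu .
\]
Then $|h_\nu(0)|=1$, $\int\rho|h_\nu|\le1/\eta$, and
\begin{equation}\label{eq:misfit}
|\cK_j(x_\nu)-\cK_j(x'_\nu)|\le a_\nu/\nu\qquad\text{for }j\in\cJ(z_\nu,\nu).
\end{equation}
From $h_\nu=h_\nu*\phi$ and $1+|v'|\le(1+|v|)(1+|v-v'|)$, we obtain
\[
|h_\nu(v)|+|\nabla h_\nu(v)|\le C_\phi\,\eta^{-1}(1+|v|)^3 .
\]
After passing to a subsequence, $z_\nu\to z$, $a_\nu\to a$, and $x_\nu,x'_\nu,h_\nu$ converge locally uniformly to $x,x',h$. They also converge as tempered distributions, so the limits have Fourier support in $\Sigma$. The functions $x,x'\in\cV$ take values in $U$ on $\R\times[0,\infty)$ and are constant in regime (B). Moreover, $h$ is polynomially bounded, $x-x'=ah$ and $|h(0)|=1$.

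Define $G_q$ by \eqref{eq:G}. Suppose that measurements $j_\nu\in\cJ(z_\nu,\nu)$ with spectrum $q$ satisfy $v_{j_\nu}\to v$ along a subsequence. Since the spectra are continuous,
\[
\frac{L}{a_\nu}\Bigl(e^{\cK_{j_\nu}(x'_\nu)}-e^{\cK_{j_\nu}(x_\nu)}\Bigr)\longrightarrow G_q(v).
\]
The left side is $O(1/\nu)$ by \eqref{eq:misfit} and $|\cK_j|\le\beta T$. Hence $G_q(v)=0$.

Write $z_\nu=(\theta_\nu,\varphi_\nu)$. Let $Z_q$ be the set of subsequential limits of $n_\nu(\theta-\theta_\nu)$, where $\theta$ is congruent modulo $\pi$ to a view of spectrum $q$ in the $\nu$th scan. By Definition \ref{def:scan}, $Z_q$ meets every closed interval of length $\pi/\alpha$. Fix $t\in Z_q$ and a closed interval $I\subset[r,\infty)$ of length $\pi/\gamma$. For large $\nu$ we have $\varphi_\nu+I/n_\nu\subset I_n$. The views approximating $t$ therefore have detector positions in this interval, and these measurements belong to $\cJ(z_\nu,\nu)$. A further subsequence gives a zero of $G_q(t,\cdot)$ in $I$. Lemma \ref{lem:rigid} now yields $h=0$, contradicting $|h(0)|=1$. \qed

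\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Apply Lemma \ref{lem:local} with $\eta=1/(2\pi)$. Take $n\ge R$, and take $\lambda=1/R$ in regime (B). With $H:=|X(f-f')|$, we obtain for $z\in\Gamma$
\[
H(z)\le R\Delta(z)+\frac1{2\pi}\int\rho(v)H(z+v/n)\,dv,\qquad
\Delta(z):=\max_{j\in\cJ(z,R)}|K_j(f)-K_j(f')|.
\]
Both $H$ and the integral are $2\pi$-periodic in each variable and invariant under $\iota$ and $\varphi\mapsto-\varphi$. Their normalized $L^p$ norms on $\Gamma$, on $[0,\pi]^2$ and on the torus thus agree. By Minkowski's inequality, the last term has norm at most $\|H\|_p/2$. Hence $\|H\|_p\le2R\|\Delta\|_{L^p(\Gamma)}$, again with normalized measure.

Each $j$ belongs to $\cJ(z,R)$ only for $z$ in a subset of $\Gamma$ of area at most $4R^2/n^2$. For $p<\infty$, it follows that
\[
\|\Delta\|_{L^p(\Gamma)}^p\le\frac{4R^2J}{\pi^2n^2}\,\|K(f)-K(f')\|_p^p .
\]
Since $J=O(n^2)$, this proves \eqref{eq:stab} with a constant independent of $p$. The case $p=\infty$ is immediate.

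It remains to deduce \eqref{eq:lin} from \eqref{eq:stab} with $p=2$. Choose $c$ in the interior of $U$ with $|c|<\lambda n$. The constant image $c/2$ has sinogram $c\sin\varphi$. Since $|Xh|\le2\sin\varphi\,\sup|h|$ and $U$ is convex and contains zero, this image is an interior point of $\cF_n(\lambda)$. The convex set $\cF_n(\lambda)$ is therefore the closure of its interior. Differentiating \eqref{eq:stab} gives \eqref{eq:lin} at interior points, and continuity gives it at the others. \qed

\subsection{Proof of Theorem \ref{thm:nec}}\label{app:nec}

The last paragraph of Appendix \ref{app:stab} uses neither assumption, so \eqref{eq:lin} holds at $f=0$. Let $B_nY:=L^{-1}\sum_lY(\cdot+\delta_l/n)$. For a measurement with spectrum $q$,
\[
\nabla K_j(0)h=\nabla F_q(0)\cdot B_nXh(z_j).
\]
By the symmetry of the offsets, $B_n$ multiplies each function in \eqref{eq:basis} by $B(k_1/n,k_2/n)$.

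\emph{The blur.} Suppose that $B(\xi)=0$ for some $\xi\in\Sigma$. By symmetry we may take $\xi_2\ge0$. Choose indices in \eqref{eq:basis} with $(k_1,k_2)/n\to\xi$, and let $Xh$ be $\cos k_1\theta\sin k_2\varphi$ times a unit vector. Then $\|h\|\ge1/2$ while $\|\nabla K(0)h\|_2\to0$, contradicting \eqref{eq:lin}. Thus Assumption \ref{as:blur} holds, and $B_n$ is invertible on the span of \eqref{eq:basis}.

\emph{The views.} Suppose that spectrum $q$ has only the views $\theta_1,\dots,\theta_N$, with $N<n$. The nonzero function
\[
Y(\theta,\varphi):=\sin((N+1)\varphi)\prod_{i=1}^N\sin(\theta-\theta_i)
\]
lies in the span of \eqref{eq:basis} and vanishes on these views. Choose $c\ne0$ orthogonal to $\nabla F_{q'}(0)$ for every $q'\ne q$, and let $Xh=c\,B_n^{-1}Y$. Then $\nabla K(0)h=0$, again a contradiction.

\emph{The single-ray map.} Define
\[
Y_N(\varphi):=\int_0^{\sin\varphi}(1-t^2)^N\,dt\Big/\int_0^1(1-t^2)^N\,dt .
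\]
This odd polynomial in $\sin\varphi$ lies in the span of \eqref{eq:basis} for $n>2N$. On $[0,\pi]$ it takes values in $[0,1]$ and vanishes at the endpoints. It tends to $1$ on $(0,\pi)$ as $N\to\infty$. For $c,c'\in U$, fixed $N$ and large $n$, the functions $cY_N$ and $c'Y_N$ are sinograms of images in $\cF_n(\lambda)$. Let $\mu$ be a weak limit of the empirical distributions of the detector positions. Letting $n\to\infty$ in \eqref{eq:stab} gives
\[
|c-c'|^2\,\|Y_N\|_2^2\le C^2\int|F(cY_N)-F(c'Y_N)|^2\,d\mu .
\]
Letting $N\to\infty$ yields $|c-c'|\le C|F(c)-F(c')|$ on $U$. This gives injectivity. It also bounds the Jacobian from below in the interior of $U$, and hence on $U$. \qed

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

Let $Y:=\cos((n-1)\theta)\sin n\varphi$, and define $f\in\cF_n$ by $Xf=(Y,-Y)$. We arrange that $K(f)=K(-f)$. Give spectrum $q$ the rays
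\[
\theta\in\frac1{n-1}\Bigl(\vartheta_q+\frac{\pi}{2\alpha}\Z\Bigr),\qquad\varphi\in\frac{\pi}{\gamma n}\Z .
\]
This is an equispaced $(n,\alpha,\gamma)$-scan. The set $S_q$ of nonzero values of $|Y|$ on these rays is independent of $n$ and has at most $2\alpha\gamma$ elements. Take $\vartheta_1=0$. All but finitely many $\vartheta_2\in[0,\pi)$ make $S_1$ and $S_2$ disjoint, and we fix such a value.

Put $N:=4\alpha\gamma$, index the bins by $-N\le m\le N$, and set
\[
b_m:=\frac12\Bigl(1+\frac m{N+1},\,1-\frac m{N+1}\Bigr),\qquad
s_{1m}:=\frac{1+\varepsilon\sigma_m}{M},\qquad
s_{2m}:=\frac{1+\varepsilon(\sigma_m+m)}{M},
\]
where $\sigma_{-m}=-\sigma_m$. With $t=y/(N+1)$, the equality $K(f)=K(-f)$ amounts to
\[
\sum_{m=1}^N\sigma_m\sinh mt=
\begin{cases}0,&y\in S_1,\\ -\sum_{m=1}^Nm\sinh mt,&y\in S_2.\end{cases}
\]
The quotient $\sinh mt/\sinh t$ is a polynomial of degree $m-1$ in $\cosh t$. These at most $N$ conditions can therefore be met by polynomial interpolation.

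Now choose $\varepsilon>0$ so small that both spectra are positive and the ratio $s_{2m}/s_{1m}=1+\varepsilon m/(1+\varepsilon\sigma_m)$ increases strictly with $m$. For $c\in\R^2$ and $t=(c_1-c_2)/(2N+2)$,
\[
F_q(c)=-\frac{c_1+c_2}2+\ln\sum_ms_{qm}e^{-mt}.
\]
Since the ratio increases, the mean of $m$ under weights proportional to $s_{qm}e^{-mt}$ is strictly larger for $q=2$ than for $q=1$. Thus $F_2-F_1$ is a function of $t$ with negative derivative. It determines $t$, and then $F_1$ determines $c_1+c_2$. Hence $F$ is injective with nonsingular Jacobian on $\R^2$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\emph{Step 1: choice of $\tau$ and $\kappa$.}
The reproducing formula and the Cauchy--Schwarz inequality give, for $h\in\cP_n$,
\[
|Xh(z)|^2\le\|\phi\|_{L^1}\,n^2\int_{\R^2}|\phi(n(z-z'))|\,|Xh(z')|^2\,dz' .
\]
Sum over the subrays $z$. By the separation in Definition \ref{def:scan}, the sum of $|\phi(n(z-z'))|$ over these points and their $2\pi\Z^2$ translates is bounded uniformly in $n$ and $z'$. Since $J$ is comparable to $n^2$, there is a constant $\Lambda$ with
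\begin{equation}\label{eq:upper}
\frac{\beta^2}J\sum_j\max_l|y_{jl}(h)|^2\le\Lambda^2\|h\|^2 .
\end{equation}
Let $C$ be the constant in \eqref{eq:lin}, and put $\mu:=(C\Lambda)^{-2}\le1$. Choose $\tau:=\Lambda^{-2}$, and choose $\kappa>0$ so that $\varepsilon:=e^\kappa-e^{-\kappa}\le\mu/26$.

\emph{Step 2: accuracy of the local search.}
Put $\kappa':=\kappa/(2\beta)$. Take $R$ from Lemma \ref{lem:local} with $\eta=\kappa'/(4\pi T)$, and set $\epsilon_0:=\kappa'/(6R)$. Assume $n\ge\max\{R,n_0\}$.

In regime (A), the Arzel\`a--Ascoli theorem provides a finite set $\cN\subset\cV_R$ that is $\epsilon_0/\beta$-dense for the uniform norm on $Q_R$. In regime (B), let $\cN$ consist of the constants from a finite $\epsilon_0/(2\beta)$-net of $U$. In that regime, also decrease the $\lambda$ of Theorem \ref{thm:stab} so that $\lambda\le1/R$ and $2R\lambda\le\epsilon_0/(2\beta)$. This leaves \eqref{eq:lin} valid with the same $C$.

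In both cases, $x^*:=Xf^*(z+\cdot/n)$ is within $\epsilon_0/\beta$ of a member of $\cN$ on $Q_R$. Each $\cK_i$ is $\beta$-Lipschitz for this norm. The selected $x$ thus fits the local data within $2\epsilon_0$, and so $|\cK_i(x)-\cK_i(x^*)|\le3\epsilon_0$ for $i\in\cJ(z,R)$. By \eqref{eq:local},
\[
|\widehat y_{jl}-y_{jl}(f^*)|\le3R\epsilon_0+2\pi T\eta=\kappa'.
\]
It follows that $w_j(y_j(f^*))\in\Pi_j$ for every $j$. Hence
\[
\tK(f^*)=K(f^*),\qquad \nabla\tK(f^*)=\nabla K(f^*)=:A .
\]
Any two members of $\Pi_j$ differ by at most $\varepsilon$ in $\ell^1$. By \eqref{eq:grad}, \eqref{eq:upper} and \eqref{eq:lin}, for every $f\in\cP_n$,
\begin{equation}\label{eq:ops}
\|\nabla\tK(f)\|\le\Lambda,\qquad\|\nabla\tK(f)-A\|\le\varepsilon\Lambda,\qquad\|\mathrm{Id}-\tau A^*A\|\le1-\mu .
\end{equation}

\emph{Step 3: contraction.}
Put $h^k:=f^k-f^*$, $a_k:=\|h^k\|$ and $c_k:=\|u^k-Ah^k\|_2/\Lambda$. With $A_k:=\nabla\tK(\widetilde f^k)$, we have
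\[
h^k-\tau A_k^*u^k=(\mathrm{Id}-\tau A^*A)h^k-\tau(A_k-A)^*Ah^k-\tau A_k^*(u^k-Ah^k).
\]
The projection is nonexpansive and fixes $f^*$, so \eqref{eq:ops} gives
\[
a_{k+1}\le(1-\mu+\varepsilon)a_k+c_k\le a_k+c_k .
\]
The dual update can be written as
\[
u^{k+1}-Ah^{k+1}=\tfrac12\bigl(u^k-Ah^k+\zeta^k-e\bigr),
\]
where
\[
\zeta^k:=\tK(\bar f^{k+1})-\tK(f^*)+\nabla\tK(\bar f^{k+1})(f_{\rm ex}^{k+1}-\bar f^{k+1})-A(f_{\rm ex}^{k+1}-f^*).
\]
For each of the three choices of $\bar f^{k+1}$, \eqref{eq:ops} yields
\[
\|\zeta^k\|_2\le\varepsilon\Lambda\bigl(\|\bar f^{k+1}-f^*\|+\|f_{\rm ex}^{k+1}-\bar f^{k+1}\|\bigr)\le3\varepsilon\Lambda(a_k+a_{k+1}).
\]
Therefore $c_{k+1}\le3\varepsilon a_k+\frac12(1+3\varepsilon)c_k+\|e\|_2/(2\Lambda)$. For $V_k:=a_k+4c_k$, we obtain
\[
V_{k+1}\le(1-\mu+13\varepsilon)a_k+(3+6\varepsilon)c_k+\frac{2\|e\|_2}\Lambda
\le\Bigl(1-\frac\mu8\Bigr)V_k+\frac{2\|e\|_2}\Lambda .
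\]
Since $u^0=0$, we have $V_0\le5a_0$. This proves \eqref{eq:conv} with $\varrho=1-\mu/8$ and $C'=16/(\mu\Lambda)$.

\emph{Step 4: cost.}
There are $O(n^2)$ subrays, and the sizes of $\cN$ and $\cJ(z,R)$ are bounded independently of $n$. The local search thus costs $O(n^2)$ operations. Store images by the coefficients of their sinograms in the orthogonal system \eqref{eq:basis}. On an equispaced scan, the map $f\mapsto(y_{jl}(f))$ and its adjoint require a bounded number of two-dimensional fast Fourier transforms of size $O(n)\times O(n)$. Each maximization in \eqref{eq:confined} takes a bounded number of operations. \qed

\subsection{Proof of Corollary \ref{cor:general}}\label{app:general}

Extend $Xf^*$ oddly in $\varphi$ to a continuous function on the torus. The map $X$ is bounded between the $L^2$ spaces, and polynomials are dense. Hence the Fourier series of $Xf^*$ contains only terms of the form \eqref{eq:basis}, with no upper bound on $k_2$. Its Fej\'er means converge uniformly, so $E_n\to0$.

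Let $f_n\in\cP_n$ attain $E_n$. For large $n$, its line integrals lie in $U$. For fixed $N\le n$, Bernstein's inequality gives
\[
|\nabla Xf_n|\le|\nabla Xf_N|+C_Dn(E_n+E_N),
\]
where $C_D$ depends only on $D$. Thus $\|\nabla Xf_n\|_\infty=o(n)$, and $f_n\in\cF_n(\lambda)$ for large $n$. Finally, $\|K(f^*)-K(f_n)\|_\infty\le\beta E_n\le\epsilon_0/2$ for large $n$. Apply Theorem \ref{thm:conv} to $f_n$ with noise $e+K(f^*)-K(f_n)$. \qed

\end{document}
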